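# Stackelberg Thresholds on Parallel Networks with Concave Speed-Flow Curves, and Hardness with One Non-Concave Link

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the Stackelberg threshold on parallel networks with horizontal queues, i.e. the least fraction of the traffic that a coordinator must control in order to do better than the best Nash equilibrium. The known expression of the threshold requires speed to be constant in free-flow. We ask how far this can be relaxed, keeping the assumption that the selfish players settle in the best induced equilibrium.**

**We give an explicit formula when the flow on each link is a concave function of speed, as it is for the Greenshields, triangular and trapezoidal diagrams. The formula holds at every *regular* demand, which excludes finitely many values when the curves have finitely many kinks. We then prove two lower bounds. First, a single copy of *any* non-concave link with a piecewise rational curve, placed among concave links, can make the formula wrong by an unbounded factor, and makes the threshold NP-hard to compute at regular demands. Second, on Greenshields networks, where the formula applies, the optimal Stackelberg cost is NP-hard to approximate within any constant factor.**

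## I. Introduction

### A. Motivation and related work

In a Stackelberg routing game, a coordinator routes a fraction $\alpha$ of the demand, called the compliance rate, and the other players respond selfishly. A small compliant population may have no effect on the total travel-time. Sharma and Williamson [9] called the rate at which improvement becomes possible the *Stackelberg threshold*. For parallel links with linear latencies, they showed that the flow to be controlled is the smallest Nash flow on a link that carries more at the optimum than at equilibrium.

For non-decreasing latencies, the rate needed to reach the system optimum was determined by Kaporis and Spirakis [4]. Computing an optimal strategy at a given rate is NP-hard on parallel links (Roughgarden [8]), but Kumar and Marathe [7] gave a fully polynomial approximation scheme.

On a congested road, latency rises while flow falls. Krichene, Reilly, Amin and Bayen [6] modeled this with the class of latencies in horizontal queues that are single-valued in free-flow (HQSF). For this class, Jebbari, Krichene, Reilly and Bayen [3] computed the optimal cost as a step function of $\alpha$, and read the threshold off its first step. These works, and their extension to mixed autonomy by Bıyık, Lazar, Pedarsani and Sadigh [1], assume that vehicles keep their full speed until capacity is reached. This excludes the classical model of Greenshields [2]. To our knowledge, no expression of the threshold is available for links that both slow down in free-flow and lose flow in congestion.

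This article shows which results of [3] extend to such links, and where the extension stops. Its contributions are the following.

1. The expression of the optimal cost does not extend unless P = NP. On Greenshields networks, this cost is NP-hard to approximate within any constant factor (Theorem 1).
2. The expression of the threshold does extend, at regular demands, to all parallel networks with concave speed-flow curves (Theorem 2). On Greenshields networks it takes $O(N^2)$ arithmetic operations and one square root to evaluate.
3. The concave class cannot be enlarged by any link with a piecewise rational curve. One such link breaks the formula and makes the threshold NP-hard, at regular demands (Theorem 3). This happens even when all flow-*density* diagrams are concave, which is the usual assumption in traffic flow theory.

Thus the threshold has a closed form in the settings of [9] and of [3], but is NP-hard on parallel links once rising free-flow latencies and horizontal queues are combined without restriction.

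### B. Organization of the article

Section II presents the model. Section III identifies a set of links of which the non-compliant flow must avoid at least one in any improvement. Section IV proves the lower bound on the cost. Section V derives the threshold and shows that concavity is needed. Section VI works out an example.

## II. Definitions and previous results

### A. Routing game on parallel links with horizontal queues

A non-atomic demand $r>0$ is routed on $N$ parallel links. Since latency is not a function of flow, we describe flow as a function of latency.

*Definition 1: Link*

A link $n$ has a free-flow latency $a_n>0$ and a continuous function $q_n:[a_n,\infty)\to\mathbb R_+$. This function is positive on $(a_n,\infty)$, is first non-decreasing and then non-increasing, and tends to $0$ at infinity. The *operating points* of the link are the flow-latency pairs

$$(q_n(\ell),\ell)\ \text{ for } \ell>a_n,\qquad (x,a_n)\ \text{ for } 0\le x\le q_n(a_n).$$

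The capacity of the link is $\max q_n$. We set $q_n(\ell)=0$ for $\ell<a_n$.

The rising part of $q_n$ describes free-flow and the falling part describes congestion. HQSF links are those for which $q_n$ is decreasing on all of $[a_n,\infty)$. We do not require the $a_n$ to be distinct.

*Definition 2: Speed-flow curve*

The *speed* at latency $\ell$ is $u=1/\ell$, in link lengths per unit time. The *speed-flow curve* of link $n$ is $\varphi_n(u)=q_n(1/u)$. The link is *concave* if $\varphi_n$ is concave on $(0,1/a_n]$.

Two families of concave links will be used. On $(0,1/a]$, a *Greenshields* link of capacity $c$ and a *triangular* link have the respective curves

$$\varphi(u)=4c\,au(1-au),\qquad \varphi(u)=\frac{ku}{1+bu}\quad(k,b>0).$$

The second comes from the flow-density diagram $\min\{\rho/a,(k-\rho)/b\}$ and the relation $x=\rho u$. Links with a trapezoidal diagram, or with the quadratic-linear diagram of Smulders [10], are also concave.

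An *assignment* $(\boldsymbol x,\boldsymbol\ell)$ is a choice of an operating point on each link, with $\sum_n x_n=r$. Its cost is $C=\sum_n x_n\ell_n$. It is a *Nash equilibrium* if all flow is on links of minimal latency. Let

$$Q(L)=\sum_n q_n(L),\qquad Q_{-j}(L)=\sum_{n\ne j}q_n(L).$$

The function $Q$ is right-continuous, and its only discontinuities are upward jumps at free-flow latencies. We assume that $Q(L)\ge r$ for some $L$, and define

$$L_0=\min\{L:Q(L)\ge r\},\qquad A=\{n:a_n<L_0\},\qquad x_n^0=q_n(L_0)\quad(n\in A).\tag{1}$$

Letting $L$ increase to $L_0$ gives $\sum_A x_n^0\le r\le Q(L_0)$. Hence there is a Nash equilibrium of latency $L_0$: put $x_n^0$ on each $n\in A$, and the remainder on the links with $a_n=L_0$. Any Nash equilibrium of latency $L$ has $Q(L)\ge r$. The best Nash cost is therefore $rL_0$.

### B. Stackelberg routing game

*Definition 3: Optimal cost and Stackelberg threshold*

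An assignment is a *Stackelberg equilibrium* at rate $\alpha\in[0,1]$ if $\boldsymbol x=\boldsymbol s+\boldsymbol t$, where $\boldsymbol s,\boldsymbol t\ge0$, the compliant flow satisfies $\sum_n s_n=\alpha r$, and the non-compliant flow $\boldsymbol t$ is supported on links of minimal latency. The optimal cost $C^\star(\alpha)$ is the infimum of the costs of these assignments. The *Stackelberg threshold* is

$$\alpha^\star=\inf\{\alpha: C^\star(\alpha)<rL_0\}.$$

As in [3], this definition assumes that the followers settle in the best induced equilibrium. We call an assignment *improving* if $C<rL_0$. The threshold is defined only when an improving assignment exists.

For a given assignment we write

$$L=\min_n\ell_n,\qquad M=\sum_{n:\,\ell_n>L}x_n,$$

and call $M$ the *detour flow*. Every improving assignment has $L<L_0$.

*Proposition 1:* An assignment is a Stackelberg equilibrium at rate $\alpha$ if and only if $M\le\alpha r$. Hence $\alpha^\star r$ is the infimum of $M$ over improving assignments. Moreover,

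$$M\ge r-Q(L),\qquad\text{and}\qquad \ell_j>L\ \Rightarrow\ M\ge r-Q_{-j}(L).\tag{2}$$

*Proof:* The flow on links with $\ell_n>L$ must be compliant, and the remaining flow can be divided arbitrarily between $\boldsymbol s$ and $\boldsymbol t$. For (2), a link of latency $L$ carries at most $q_n(L)$. ∎

In this notation, Proposition 6 of [3] states that for HQSF links with distinct free-flow latencies and $A\neq\emptyset$,

$$\alpha^\star=1-\frac1r\max_{L<L_0}Q(L).\tag{3}$$

Our lower bounds use the NP-complete problem Subset Sum [5]. An instance consists of positive integers $w_1,\dots,w_m$ with sum $W$, and an integer $0<B<W$. We write $w(F)=\sum_{i\in F}w_i$ and

$$B^\star=\max\{w(F):w(F)\le B\}.$$

The question is whether $B^\star=B$. As in Roughgarden's reduction [8], the subset will be encoded by the choice of links that the followers use.

## III. Supports of improving equilibria

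### A. Regular demands and relief links

*Definition 4: Regular demand*

The demand is *regular* if it is of one of two types.

- Type I: $\sum_A x_n^0<r<Q(L_0)$.
- Type II: $\sum_A x_n^0=r$, each $q_n$ with $n\in A$ is differentiable at $L_0$, and $\sum_A q_n'(L_0)>0$.

A *kink* of link $n$ is a point of $(a_n,\infty)$ at which $q_n$ is not differentiable.

*Proposition 2:* A network of concave links with $\nu$ kinks in total has at most $2N+\nu$ irregular demands.

*Proof:* Let $r$ be irregular. If $\sum_A x_n^0<r$, then $L_0=a_n$ and $r=Q(a_n)$ for some $n$. This gives at most $N$ values.

Otherwise $r=\sum_A q_n(L_0)$, and at most $\nu$ such demands have $L_0$ at a kink. For the others, $\sum_A q_n'(L_0)$ is non-negative by minimality of $L_0$, and hence zero. Then $r$ is the maximum of the concave function $\sum_A\varphi_n$ on $(0,\min_A 1/a_n]$. This value depends only on $A$, for which there are at most $N$ choices. ∎

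For a demand of type II we define

$$\sigma_n=L_0\,q_n'(L_0)\quad(n\in A),\qquad \eta=\frac1r\sum_{n\in A}\sigma_n>0.$$

*Definition 5: Relief links*

For a demand of type I, link $j$ is a *relief link* if $a_j=L_0$ and $A\ne\emptyset$. For a demand of type II, it is a relief link if

$$j\in A\ \text{ and }\ \sigma_j>\eta x_j^0,\qquad\text{or}\qquad j\notin A\ \text{ and }\ a_j<L_0(1+1/\eta).$$

In type II, $L_0(1+1/\eta)$ is the marginal cost of demand when it is spread selfishly over $A$. The relief links are the uncongested links with a smaller marginal cost. They play the role of the under-used links of [9].

### B. The non-compliant flow avoids a relief link

The relief links are defined by first-order data at the best Nash equilibrium. The next lemma shows that they constrain every improving assignment, including those in which the congestion states have changed.

*Lemma 1:* Suppose that the demand is of type I, or that it is of type II and all links are concave. Then every improving assignment has a relief link $j$ with $\ell_j>L$.

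*Proof:* Since $L<L_0$, the set $A$ is non-empty. In type I there is a link with $a_j=L_0$, and it has $\ell_j\ge L_0>L$.

Consider type II, and suppose by contradiction that every relief link has latency $L$. Links outside $A$ have latency at least $L_0$, so none of them is a relief link. Their latencies are therefore at least $L_0(1+1/\eta)$. Let $y=r-\sum_A x_n$ be their total flow.

Define $\delta=L_0/L-1>0$, and $\delta_n=L_0/\ell_n-1\le\delta$ for $n\in A$. Since $\ell_n/L_0=1/(1+\delta_n)\ge1-\delta_n$, we have

$$\frac{C}{L_0}\ \ge\ r+\frac y\eta-\sum_{n\in A}x_n\delta_n.\tag{4}$$

A concave curve lies below its tangent at $1/L_0$, which gives

$$x_n\le x_n^0-\sigma_n\delta_n\qquad(n\in A).\tag{5}$$

We split $A$ into $T=\{n\in A:0<\sigma_n\le\eta x_n^0\}$ and $R=A\setminus T$. For $n\in T$ let $\gamma_n=\eta x_n^0-\sigma_n\ge0$, and let $\gamma=\sum_T\gamma_n$.

First, for $n\in T$ we claim that $x_n(1+\eta\delta_n)\le x_n^0+\gamma_n\delta$. This is clear if $1+\eta\delta_n\le0$. Otherwise (5) gives

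$$x_n(1+\eta\delta_n)\le(x_n^0-\sigma_n\delta_n)(1+\eta\delta_n)=x_n^0+\gamma_n\delta_n-\eta\sigma_n\delta_n^2\le x_n^0+\gamma_n\delta.$$

Summing over $T$, we obtain

$$\eta\sum_{T}x_n\delta_n\le\sum_T(x_n^0-x_n)+\gamma\delta.\tag{6}$$

Second, each $n\in R$ is either a relief link, so that $\delta_n=\delta$, or has $\sigma_n\le0$. In both cases (5) gives $x_n^0-x_n\ge\sigma_n\delta$. By the definition of $\eta$, we have $\sum_R\sigma_n=\eta\sum_R x_n^0+\gamma$. Thus

$$\sum_R(x_n^0-x_n)\ \ge\ \eta\delta\sum_R x_n^0+\gamma\delta\ \ge\ 0.$$

In particular $\sum_R x_n\le\sum_R x_n^0$, and so

$$\eta\sum_R x_n\delta_n\le\eta\delta\sum_R x_n^0\le\sum_R(x_n^0-x_n)-\gamma\delta.\tag{7}$$

Adding (6) and (7) yields $\eta\sum_A x_n\delta_n\le y$. Then (4) gives $C\ge rL_0$, a contradiction. ∎

## IV. The cost of Stackelberg equilibria

In [3] the threshold is deduced from an explicit expression of $C^\star$. We show that this approach is not available once speed varies in free-flow.

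*Theorem 1: Inapproximability of the optimal cost*

Given a parallel network of Greenshields links, a demand $r$ and a rate $\alpha$, all with rational data, it is NP-hard to approximate $C^\star(\alpha)$ within any constant factor.

*Proof:* Fix an integer $K\ge2$. Given an instance of Subset Sum, let

$$p=576\,W^3,\qquad r=p+3W+B,\qquad \alpha=4B/r.$$

The network has the following Greenshields links:

- a main link, with free-flow latency $1/2$ and capacity $p$;
- for each $i$, an item link with free-flow latency $3/4$ and capacity $4w_i$;
- a long link, with free-flow latency $3Kr$ and capacity $r$.

At speed $1+\epsilon$, with $|\epsilon|\le 1/3$, the main link carries $p(1-\epsilon^2)$ and item $i$ carries $w_i(3-6\epsilon-9\epsilon^2)$.

Suppose that $w(S)=B$ for some $S$. Run the items of $S$ at capacity, with latency $3/2$. Run the main link and the other items at latency $1$, and leave the long link empty. The total flow is $r$ and $M=4B$. Hence $C^\star(\alpha)\le3r/2$.

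Conversely, consider an assignment with $M\le4B$ and $C\le3Kr/2$. The long link carries at most $1/2$, so the main link carries at least $r-4W-1/2\ge p-W$. This exceeds $M$, so the main link has the minimal latency $L$.

Write $1/L=1+\epsilon$. Then $p\epsilon^2\le W$, i.e. $|\epsilon|\le1/(24W)$. In particular the long link has latency above $L$. Let $S$ be the set of items with latency above $L$. The other items carry at most $3(W-w(S))+1/4$ in total. Bounding the total flow, and then the flow at latency $L$, we obtain

$$r\le p+3W+w(S)+\tfrac34,\qquad r-4B\le p+3W-3w(S)+\tfrac14 .$$

Since $w(S)$ is an integer, the first inequality gives $w(S)\ge B$ and the second gives $w(S)\le B$.

Therefore $C^\star(\alpha)\le 3r/2$ if $B^\star=B$, and $C^\star(\alpha)\ge3Kr/2$ otherwise. As $K$ is arbitrary, the theorem follows. ∎

## V. Stackelberg threshold

### A. Concave links

For each link $j$, define

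$$r^{\mathrm{NE}}_{-j}=\sup_{L<L_0}Q_{-j}(L).$$

This is the supremum of the demands that the other links can carry in a Nash equilibrium of latency below $L_0$.

*Theorem 2: Threshold for concave links*

Consider a parallel network of concave links with a regular demand. If there is no relief link, the best Nash equilibrium is system-optimal. Otherwise,

$$\alpha^\star=1-\frac1r\,\max_{j\ \text{relief}}\ r^{\mathrm{NE}}_{-j}.\tag{8}$$

For demands of type I, the same holds without concavity.

*Proof:* By Lemma 1 and (2), every improving assignment has $M\ge r-r^{\mathrm{NE}}_{-j}$ for some relief link $j$. This proves the first statement and the inequality $\ge$ in (8).

Now fix a relief link $j$. We construct improving assignments whose detour flow approaches $r-r^{\mathrm{NE}}_{-j}$. For $L<L_0$, run each link $n\ne j$ with $a_n\le L$ at the point $(q_n(L),L)$. It remains to place the flow

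$$z=r-Q_{-j}(L),$$

and $z>q_j(L)$ by (1). We will place it at a latency $\ell>L$, leaving all remaining links empty. Then $M\le z$ whenever $Q_{-j}(L)>0$, which holds in each case below, and

$$C-rL_0=-(r-z)(L_0-L)+z(\ell-L_0).\tag{9}$$

*Type I.* Here $r^{\mathrm{NE}}_{-j}\ge\sum_A x_n^0>0$. At latency $L_0$, the links with $a_n=L_0$ can carry any total up to $Q(L_0)-\sum_A x_n^0$, which exceeds $r-r^{\mathrm{NE}}_{-j}$. Choose $L$ with $Q_{-j}(L)$ close to its supremum, and put $z$ on these links. Then $\ell=L_0$ and (9) is negative.

*Type II, $j\notin A$.* Here $r^{\mathrm{NE}}_{-j}=r$. Let $L=L_0(1-\epsilon)$ with $\epsilon\downarrow0$, so that $z=\eta r\epsilon+o(\epsilon)$. Link $j$ can carry $z$ at a latency $\ell$ that tends to $a_j$. Then (9) equals

$$r\epsilon\,\big(\eta(a_j-L_0)-L_0\big)+o(\epsilon).$$

This is negative for small $\epsilon$ by Definition 5, and $z\to0$.

*Type II, $j\in A$.* Letting $L\uparrow L_0$ shows that $r^{\mathrm{NE}}_{-j}\ge r-x_j^0$. Also $x_j^0<r$, since $A=\{j\}$ would give $\sigma_j=\eta x_j^0$.

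Suppose first that $r^{\mathrm{NE}}_{-j}>r-x_j^0$, and choose $L$ with $Q_{-j}(L)$ close to its supremum. Then $q_j(L)<z<q_j(L_0)$. If $L<a_j$ and $z\le q_j(a_j)$, link $j$ carries $z$ at latency $a_j$. Otherwise the intermediate value theorem on $[\max\{L,a_j\},L_0]$ gives an operating point with flow $z$. In both cases $L<\ell<L_0$, so (9) is negative.

Suppose finally that $r^{\mathrm{NE}}_{-j}=r-x_j^0$. Let $L=L_0(1-\epsilon)$ with $\epsilon\downarrow0$, so that $z=x_j^0+(\eta r-\sigma_j)\epsilon+o(\epsilon)$. Since $q_j$ is continuous and $q_j'(L_0)>0$, link $j$ carries $z$ at a latency

$$\ell=L_0\Big(1+\big(\tfrac{\eta r}{\sigma_j}-1\big)\epsilon+o(\epsilon)\Big)>L.$$

Then (9) equals $rL_0\epsilon\,(\eta x_j^0/\sigma_j-1)+o(\epsilon)$. This is negative for small $\epsilon$, and $z\to x_j^0$. ∎

*Remark 1:* In type I, (8) reduces to (3). In type II, if $q_n$ is non-decreasing up to $L_0$ for every $n\in A$, then (8) says that $\alpha^\star r$ is the smallest Nash flow on a relief link. This is the form found in [9]. In general the threshold agrees with neither, as Section VI shows.

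*Corollary 1: Greenshields networks*

Consider Greenshields links with capacities $c_n$ and a regular demand, and let $\bar a=\sum_A c_na_n^2\big/\sum_A c_na_n$. The relief links are those with

$$\bar a<a_j<\frac{\bar aL_0}{2\bar a-L_0}.$$

The threshold can be computed with $O(N^2)$ arithmetic operations and comparisons, and one square root.

*Proof:* The function $Q$ is continuous, so the demand is of type II. For $n\in A$ we have $\sigma_n/x_n^0=L_0/(L_0-a_n)-2$, which increases with $a_n$. Near $L_0$, the sum $\sum_A q_n$ has the Greenshields form with free-flow latency $\bar a$, so $\eta=L_0/(L_0-\bar a)-2$. Substituting in Definition 5 gives the interval.

Each of $Q$ and $Q_{-j}$ is piecewise quadratic in $1/L$, with $O(N)$ pieces. Thus $L_0$ is found by solving one quadratic equation, and each $r^{\mathrm{NE}}_{-j}$ by maximizing $O(N)$ quadratics over intervals. ∎

### B. One non-concave link

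A link is *piecewise rational* if its speed-flow curve consists of finitely many rational functions, with rational coefficients and breakpoints. We first turn any failure of concavity into a valley in the joint curve of two links.

*Definition 6: Valley pair*

Two links with curves $\varphi_1,\varphi_2$ and sum $P=\varphi_1+\varphi_2$ form a *valley pair* if there are positive rationals $p$, $\kappa$ and $u_0<u_1<2u_0$ such that, with $\tau=(u-u_0)/(u_1-u_0)$:

1. both curves are differentiable at $u_0$, and are at least $\kappa$ on $[u_0,u_1]$;
2. $P(u_0)=P(u_1)=p$, and $P(u)\le p-\kappa\tau(1-\tau)$ on $[u_0,u_1]$;
3. $P(u)\le p-\kappa$ for $u>u_1$.

*Proposition 3:* Every non-concave piecewise rational link forms a valley pair with some concave link whose curve is piecewise linear with rational data.

*Proof:* Let $\varphi_1$ be the given curve. Since it is not concave, either $\varphi_1''>0$ at some interior point of a piece, or its derivative jumps upward at some breakpoint in $(0,1/a_1)$. In the first case the point can be taken rational.

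Choose rationals $u_0<u_1$ symmetric about this point and close to it, with $u_1<\min\{2u_0,1/a_1\}$ and $u_0$ not a breakpoint. Let $\chi$ be the affine function that agrees with $\varphi_1$ at $u_0$ and $u_1$.

In the first case, $\chi-\varphi_1$ is strongly concave on $[u_0,u_1]$. In the second, the slope of $\chi$ is close to the mean of the two one-sided derivatives. The slope of $\chi-\varphi_1$ is then positive and bounded away from zero before the breakpoint, and negative and bounded away from zero after it. In both cases there is a rational $\kappa>0$ such that $\chi-\varphi_1\ge\kappa\tau(1-\tau)$ and $\varphi_1\ge\kappa$ on $[u_0,u_1]$.

Take a rational $p\ge\max\varphi_1+\kappa$ with $p-\chi\ge\kappa$ on $[0,u_1]$, and a rational $k$ with $ku>p-\chi(u)$ on $[u_0,u_1]$. The link with free-flow latency $1/u_1$ and curve $\varphi_2(u)=\min\{ku,\ p-\chi(u)\}$ is concave, and conditions 1–3 hold. ∎

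*Example 1:* Consider two links of unit length with the concave flow-density diagrams

$$\min\{4\rho,\ 1+\rho,\ 5-\rho\}\qquad\text{and}\qquad\min\{3\rho,\ 6-\rho\}.$$

The first has two slopes in free-flow, and $\varphi_1(u)=u/(u-1)$ on $[3/2,4]$. The second is triangular, with $\varphi_2(u)=6u/(1+u)$ on $(0,3]$. On $[2,3]$ we have

$$P(u)=6-\frac{(u-2)(3-u)}{u^2-1},$$

and $P(u)\le3/2$ for $u>3$. They form a valley pair with $u_0=2$, $u_1=3$, $p=6$ and $\kappa=1/8$.

*Theorem 3: Concavity cannot be relaxed*

Fix any non-concave piecewise rational link. Consider the parallel networks that consist of one copy of it and of concave piecewise rational links, with a regular demand.

1. The ratio of the right-hand side of (8) to $\alpha^\star$ is unbounded.
2. It is NP-hard to decide whether $\alpha^\star\le\alpha$ for a given rational $\alpha$.

For the first link of Example 1, both statements hold with all other links triangular or Greenshields, so that every flow-density diagram is concave.

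*Proof:* Complete the link to a valley pair, by Proposition 3 or Example 1. Let $d=(u_1/u_0-1)^2\in(0,1)$. Take an instance of Subset Sum and a rational $0<\lambda\le\kappa/(4W)$.

*The network.* Let $g$ be the multiple of $u/(1+u)$ that satisfies $g(u_1)-g(u_0)=1$. We add to the pair:

- a triangular link with free-flow latency $1/u_1$ and curve $\lambda dB\,g$;
- for each $i$, a Greenshields item link with free-flow latency $1/(2u_0)$ and capacity $\lambda w_i$.

At speed $u\in[u_0,u_1]$, item $i$ carries $\lambda w_i(1-d\tau^2)$. On this interval let $H=P+\lambda dB\,g$, and set

$$r=H(u_0)+\lambda W.$$

Since $u_1-u_0<u_0\le u$, we have

$$g(u)-g(u_0)=\tau\,\frac{1+u_1}{1+u}\le\tau(2-\tau)=\tau^2+2\tau(1-\tau).$$

Together with condition 2 and $2\lambda dB\le\kappa/2$, this gives

$$H(u)\le H(u_0)+\lambda dB\tau^2-\tfrac\kappa2\tau(1-\tau)\quad\text{on }[u_0,u_1],\tag{10}$$

with equality at $u_1$.

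*The best Nash equilibrium.* We have $Q(1/u_0)=r$, and by (10),

$$Q(1/u)\le r-\lambda d(W-B)\tau^2-\tfrac\kappa2\tau(1-\tau)<r\qquad(u_0<u\le u_1).\tag{11}$$

By condition 3,

$$Q(1/u)\le p-\kappa+\lambda W\le r-\kappa\qquad(u>u_1).\tag{12}$$

Hence $L_0=1/u_0$. All links belong to $A$ and are differentiable at $L_0$, and the linear term in (11) gives $Q'(L_0)>0$. The demand is regular, of type II. For each link $j$ of the pair, (11), (12) and condition 1 give

$$r^{\mathrm{NE}}_{-j}\le r-\kappa.\tag{13}$$

*The threshold.* We claim that $\alpha^\star r=M^\star$, where

$$M^\star=\lambda\big[W-B+(1-d)(B-B^\star)\big].\tag{14}$$

Note that $0<M^\star\le\lambda W<\kappa$.

Consider an improving assignment, and let $u=1/L>u_0$. If $u>u_1$, or if a link of the pair has latency above $L$, then $M\ge\kappa$ by (2), (12) and (13).

Otherwise both links of the pair have speed $u\le u_1$. Since $g$ is increasing, the pair and the added triangular link carry at most $H(u)$ together. Let $F$ be the set of items with latency $L$. Bounding the other items by their capacities and using (10), we obtain

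$$r\le H(u)+\lambda W-\lambda d\tau^2w(F)\le r+\lambda d\tau^2\big(B-w(F)\big).$$

As $\tau>0$, it follows that $w(F)\le B$, and hence $w(F)\le B^\star$. Using (10) again,

$$\begin{aligned}M&\ge r-H(u)-\lambda(1-d\tau^2)\,w(F)\\&\ge\lambda\big[W-B+(1-d\tau^2)(B-w(F))\big]\ \ge\ M^\star.\end{aligned}$$

Conversely, choose $F$ with $w(F)=B^\star$. Run the pair, the added triangular link and the items of $F$ at speed $u_1$, with flows given by their curves. By equality in (10), the remaining flow is $M^\star=\lambda[W-dB-(1-d)B^\star]$. Since $B^\star\le B<W$,

$$\lambda(1-d)(W-B^\star)<M^\star\le\lambda(W-B^\star).$$

The items outside $F$ can therefore carry $M^\star$ at a common speed in $[u_0,u_1)$. No latency exceeds $L_0$, and a positive flow has latency $1/u_1<L_0$. This assignment is improving and has detour flow $M^\star$, which proves the claim.

*Conclusion.* The pair and its constants do not depend on the instance. With $\lambda=\kappa/(4W)$ the construction has polynomial size, and by (14), $\alpha^\star\le\lambda(W-B)/r$ if and only if $B^\star=B$. This proves statement 2.

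All links outside the pair have $\sigma_n\le0$, and $\sum_n(\sigma_n-\eta x_n^0)=0$. Hence relief links exist, and they all belong to the pair. By (13), the right-hand side of (8) is at least $\kappa/r$, whereas $\alpha^\star\le\lambda W/r$. Letting $\lambda\to0$ proves statement 1. ∎

### C. Irregular demands

A similar construction shows that the regularity assumption of Theorem 2 is also needed.

*Proposition 4:* If irregular demands are allowed, it is NP-hard to decide whether $\alpha^\star\le\alpha$ on networks of concave links with piecewise linear curves.

*Proof:* Take one link with curve $Bu$ on $(0,3/2]$, items with curves $w_i\min\{u,2-u\}$ on $(0,2]$, and $r=B+W$. Since $B<W$, we have $L_0=1$, which is a kink of every item.

In an improving assignment, let $1/L=1+\delta$, and let $F$ be the set of items with latency $L$. Then $r\le B(1+\delta)+W-\delta w(F)$, so $w(F)\le B^\star$.

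If $\delta>1/2$, the first link has latency above $L$, and $M\ge r-w(F)\ge W$. If $\delta\le1/2$, then

$$M\ge r-B(1+\delta)-(1-\delta)w(F)\ge W-B+\tfrac12(B-B^\star).$$

This bound is attained with $\delta=1/2$ and $w(F)=B^\star$, the other items running at a common speed in $[1,3/2)$. Hence $\alpha^\star r\le W-B$ if and only if $B^\star=B$. ∎

## VI. Numerical results

We apply Corollary 1 to two Greenshields links of capacity $1$, with $a_1=1$ and $a_2=3/2$. Their curves are $4u-4u^2$ and $6u-9u^2$, and the maximum of $Q$ is $25/13$.

For $r\le8/9$, the best Nash equilibrium uses only link 1. Link 2 is then a relief link when $L_0>6/5$, i.e. when $r>5/9$. For $8/9<r<25/13$, we have $L_0=13/(5+\sqrt{25-13r})$ and $\bar a=13/10$, so link 2 is the only relief link. In both ranges $r^{\mathrm{NE}}_{-2}=q_1(\min\{L_0,2\})$, which gives the following thresholds.

| Demand | Threshold $\alpha^\star$ |
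|---|---|
| $0<r\le5/9$ | undefined (the equilibrium is optimal) |
| $5/9<r\le8/9$ | $0$ |
| $8/9<r\le7/4$ | $q_2(L_0)/r$ |
| $7/4<r<25/13$ | $1-1/r$ |

The third branch has the form of [9]: the coordinator must take over the Nash flow of link 2. The fourth has the form of [3]: link 1 is congested, and it suffices that the followers fit within its capacity. A zero threshold, as on the second branch, never occurs in the HQSF class.

Now split link 2 into two links of capacity $1/2$, and take $r=48/25$. Then $L_0=5/2$, and each half is a relief link with Nash flow $0.48$. Without one half, the joint curve on $(0,2/3]$ is $7u-\frac{17}{2}u^2$, so

$$\alpha^\star r=\frac{48}{25}-\frac{49}{34}\approx0.4788 .$$

At the threshold the followers have latency $17/7$. They share one congested link and one link in free-flow, and neither is at capacity.

## VII. Discussion and concluding remarks

The two results of [3] behave differently when speed varies in free-flow. The optimal cost becomes inapproximable already on Greenshields networks. The threshold keeps an explicit expression at regular demands for all concave links, because every improvement keeps the followers off some relief link.

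For a planner, the property to check is concavity of flow as a function of speed. Concavity as a function of density is not enough: in Example 1, a second free-flow slope on one road makes the threshold NP-hard. Theorem 3 shows that the concave class is maximal among piecewise rational links. It is not the only class on which (8) holds, since the HQSF class is another.

Our reductions use numbers written in binary, so they do not exclude pseudo-polynomial algorithms. Theorem 3 also concerns exact computation, and we leave open how well the threshold can be approximated when the flow-density diagrams are concave.
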